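# Hardness of Optimal Linear Correlated Equilibria in Two-Player Extensive-Form Games without Chance Moves

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimal *extensive-form correlated equilibrium (EFCE)* can be computed in polynomial time in two-player triangle-free games, which include all two-player games with public chance moves. The stronger *linear correlated equilibrium (LCE)* matches EFCE in other respects: one can be learned, and even computed exactly, in polynomial time. In this paper we show that the two concepts differ on optimization. First, we characterize the deviations whose gains are determined by correlation plans, and we extend the polynomial-time result for triangle-free games to all of them. Then we show that also letting a player read *one* further recommendation makes the problem NP-hard. In particular, it is NP-hard to approximate the best social welfare of an LCE within a fixed additive constant, even when a small constant violation of the incentive constraints is allowed. This holds in two-player games with no chance moves, payoffs in $\{-1,0,1\}$, and at most three moves per play. With two moves, the chance-free problem is tractable. For exact equilibria and general linear objectives, hardness persists when the only imperfect information is one simultaneous move. In such games with $N$ nodes, a linear program for the set of LCE outcomes can require $2^{\Omega(\sqrt N/\log N)}$ inequalities.

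## 1 Introduction

In a correlated equilibrium, a mediator draws a strategy for each player and recommends it privately. The players may disobey, so the distribution must make obedience optimal. In extensive-form games, each choice of what a disobedient player may learn about her recommended strategy gives a different solution concept. In an EFCE [11], she learns one action at a time, until she first disobeys. In a *normal-form correlated equilibrium (NFCE)*, she learns the whole strategy in advance.

A mediator usually wants an *optimal* equilibrium, meaning one that maximizes a linear objective such as social welfare. For two-player games without chance moves, von Stengel and Forges [11] showed that this is tractable for EFCE and NP-hard for NFCE. Farina and Sandholm [4] extended the positive result to *triangle-free* games, which include games with public chance moves. Zhang et al. [12] gave parameterized algorithms for more general games. These extensions enlarge the class of games. We ask how far the *solution concept* can be strengthened.

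The natural target is LCE, introduced by Farina and Pipis [2], which lies between EFCE and NFCE. It requires robustness to every linear transformation of a player's sequence-form strategy. An LCE can be approached by efficient learning dynamics [2, 13] and computed exactly in polynomial time [3]. The hardness result for optimal LCE in [2] concerns settings in which optimal EFCE is hard too. To our knowledge, the two-player chance-free case was open, as were the public-chance and triangle-free cases. The known chance-free reductions, for NFCE [11] and for agent-form correlated equilibrium [1], concern deviations that are not linear.

In this paper we settle all three cases. Table 1 gives an overview.

| Deviations allowed | Complexity of an optimal equilibrium |
|---|---|
| Trigger (EFCE) | Polynomial in triangle-free games [4] |
| Relevant | **Polynomial in triangle-free games** (Theorem 2) |
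| Relevant and one-peek | **NP-hard to approximate, without chance** (Theorem 3) |
| Linear (LCE) | **NP-hard to approximate, without chance** (Theorem 3) |
| All (NFCE) | NP-hard without chance [11] |

*Table 1: Two-player perfect-recall games. Each set of deviations contains the one above it.*

We proceed in three steps. First, we identify the largest set of deviations that the correlation plans of [4, 11] can evaluate. We call them *relevant*, and we show that the linear program of [4] extends to them (Section 3).

Second, we add *one-peek* deviations, in which a player reads one recommendation one move early. Our main result is a constant-gap hardness theorem for every concept from this one to LCE. A variant covers players who misreport their information to a mediator that fixes its recommendations in advance (Section 4).

Finally, for exact equilibria, we prove hardness and an unconditional lower bound on linear programs in games where all past actions are observed (Section 5).

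## 2 Preliminaries

**Extensive-form games.** All games have two players and perfect recall. We write $-i$ for the opponent of Player $i$. The set $\Sigma_i$ of *sequences* of Player $i$ consists of the empty sequence $\varnothing$ and all pairs $(I,a)$, where $I$ is one of her information sets and $a\in A_I$ is an action. The parent sequence of $I$ is $\sigma(I)$. We write $\sigma\succeq\tau$ if $\sigma$ equals $\tau$ or descends from it. For a leaf $z$, let $\sigma_i(z)$ be the last sequence of Player $i$ on the path to $z$, let $p(z)$ be the product of the chance probabilities on that path, and let $u_i(z)$ be her payoff.

We identify a reduced-normal-form plan $\pi\in\Pi_i$ with the vector in $\{0,1\}^{\Sigma_i}$ indicating the sequences that it plays. The *sequence-form polytope* is
$$Q_i=\operatorname{conv}\Pi_i=\Big\{q\ge0:\ q[\varnothing]=1,\ \ q[\sigma(I)]=\sum_{a\in A_I}q[(I,a)]\ \text{ for all } I\Big\}.$$

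**Correlation plans.** Information sets of different players are *connected* if some root-to-leaf path meets both. Sequences $\sigma,\tau$ of different players form a *relevant pair*, written $\sigma\bowtie\tau$, if one is empty or their information sets are connected. The *correlation plan* of a distribution $\mu$ over $\Pi_1\times\Pi_2$ is
$$\xi[\sigma_1,\sigma_2]=\mathbb E_\mu\big[\pi_1[\sigma_1]\,\pi_2[\sigma_2]\big],\qquad \sigma_1\bowtie\sigma_2 .$$
The set of correlation plans is denoted $\Xi$. We need only two facts about triangle-free games [4, Theorems 1 and 5]. Games with public chance moves, or with none, are triangle-free. In a triangle-free game, $\Xi$ equals the von Stengel–Forges polytope $\mathcal V$, which is defined by an explicit linear system of polynomial size.

**Deviations and equilibria.** A *deviation* of Player $i$ is any map $\phi:\Pi_i\to Q_i$. Its *gain* under $\mu$ is
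$$\sum_z p(z)\,u_i(z)\ \mathbb E_\mu\Big[\big(\phi(\pi_i)-\pi_i\big)[\sigma_i(z)]\cdot\pi_{-i}[\sigma_{-i}(z)]\Big].$$
Given a set $\Phi$ of deviations, $\mu$ is an *$\varepsilon$-$\Phi$-equilibrium* if no member of $\Phi$ gains more than $\varepsilon$. We omit $\varepsilon$ when it is zero. The *outcome* of $\mu$ is the distribution that it induces on leaves. An *objective* is a linear function of the outcome, such as the *social welfare* $\mathbb E[u_1+u_2]$.

Allowing all deviations gives NFCE. Allowing the set $\Phi_{\rm lin}$ of deviations of the form $\pi\mapsto A\pi$ gives LCE. EFCE corresponds to the *trigger deviations* [8]
$$\phi(\pi)[\sigma]=\pi[\sigma]\,\mathbb 1\{\sigma\not\succeq(I,a)\}+\pi[(I,a)]\;q[\sigma].\tag{1}$$
Here $q$ is a *continuation plan* at $I$: a plan for $I$ and its descendants, with zeros in all other coordinates. The player obeys unless she is told to play $a$ at $I$, in which case she switches to $q$.

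## 3 Deviations That Correlation Plans Can Evaluate

A correlation plan records the joint probability of two sequences only when they form a relevant pair. This suggests the following restriction on what a deviation may read.

**Definition 1.** A deviation $\phi$ of Player $i$ is *relevant* if for every leaf $z$ there is a vector $\alpha_z\in\mathbb R^{\Sigma_i}$, supported on $\{\sigma:\sigma\bowtie\sigma_{-i}(z)\}$, such that
$$\phi(\pi)[\sigma_i(z)]=\langle\alpha_z,\pi\rangle\qquad\text{for all }\pi\in\Pi_i.$$
We write $\Phi_{\rm rel}$ for the set of relevant deviations.

Trigger deviations are relevant. Indeed, $\sigma_i(z)\bowtie\sigma_{-i}(z)$ always holds. The second term of (1) contributes at $z$ only if the path to $z$ meets $I$, and then $(I,a)\bowtie\sigma_{-i}(z)$.

No larger set of deviations, linear or otherwise, can be evaluated from correlation plans. The proofs for this section are in Appendix A.

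**Theorem 1.** *Every relevant deviation is linear, and its gain under $\mu$ is determined by the correlation plan of $\mu$. Conversely, suppose that every information set has at least two actions and that all chance probabilities are positive. If, for every choice of payoffs, the gain of a deviation is determined by the correlation plan, then the deviation is relevant.*

**Theorem 2.** *In a two-player triangle-free game, an optimal $\Phi_{\rm rel}$-equilibrium can be computed in polynomial time by linear programming.*

**Example.** The new concept can exclude EFCE outcomes. Consider the first example tree of [4]. Player 1 privately sees a fair coin, and then the players simultaneously choose bits. Let Player 1 earn 1 if the bits agree, and let all other payoffs be 0. The mediator draws Player 2's bit uniformly, and tells Player 1 to match it after heads and to play 0 after tails. This is an EFCE. However, under any distribution with this outcome, Player 1 gains by using her recommendation for heads after tails as well. This type misreport (see [5]) is a relevant deviation, since all sequence pairs in the game are relevant.

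**Corollary 1.** *An optimal LCE can be computed in polynomial time in triangle-free games in which all sequence pairs are relevant. The same holds in two-player chance-free games with at most two moves on every path.*

## 4 Hardness with One Extra Recommendation

We now let a trigger deviation read one recommendation before it selects a continuation plan.

**Definition 2.** Let $K$ be an information set with $\sigma(K)=(I,a)$, and for each $c\in A_K$ let $q_c$ be a continuation plan at $I$. The associated *one-peek deviation* is
$$\phi(\pi)[\sigma]=\pi[\sigma]\,\mathbb 1\{\sigma\not\succeq(I,a)\}+\sum_{c\in A_K}\pi[(K,c)]\;q_c[\sigma].$$
Let $\Phi^+$ consist of all relevant deviations and all one-peek deviations.

One-peek deviations are linear, so $\Phi_{\rm rel}\subseteq\Phi^+\subseteq\Phi_{\rm lin}$. The following is the main result of this paper.

**Theorem 3.** *Consider two-player games with no chance moves, at most three moves on every path, and payoffs in $\{-1,0,1\}$. It is NP-hard to distinguish the following cases.*

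- *Yes: some exact LCE has social welfare $1/9$.*
- *No: for every $\varepsilon\ge0$, every $\varepsilon$-$\Phi^+$-equilibrium has social welfare at most $60\varepsilon$.*

The theorem applies to every $\Phi$ between $\Phi^+$ and $\Phi_{\rm lin}$. For example, since $1/9-1/20>60/1000$, it is NP-hard to output a $10^{-3}$-LCE whose welfare is at least that of the best exact LCE minus $1/20$. By Corollary 1, three moves cannot be replaced by two unless P = NP.

### 4.1 The Construction

Let $F$ be a formula with variables $1,\dots,n$ and clauses $C_j=\ell_{j,1}\vee\ell_{j,2}\vee\ell_{j,3}$. As in the reduction of [11] for games with chance, one player's plan contains an assignment, and the other's selects a literal in each clause. In that reduction, chance picks a clause to inspect. Here a deviating player performs the inspection.

Let $S=\mathbb F_2^d$ with $d=\lceil\log_2(n+1)\rceil$, so that $|S|\le2n$. Identify each variable $v$ with its binary expansion in $S$. For $s\in S$, define the *decoy assignment* $h_s\in\{0,1\}^n$ by $h_s[v]=\langle s,v\rangle$. This is the standard construction of pairwise independent bits: distinct nonzero vectors over $\mathbb F_2$ are linearly independent, so for uniform $s$ any two bits of $h_s$ are independent and uniform.

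The game $\Gamma_F$ is played as follows.

1. Player 1 chooses *pass*, *guess $t$* for some $t\in S$, or *test $(j,b)$* for some clause $j$ and $b\in\{1,2,3\}$.
2. Without seeing this, Player 2 chooses *main*, *claim $s$*, or *check $(s,v)$*, where $s\in S$ and $v$ is a variable.
3. After pass and check $(s,v)$, Player 1 is told $v$ but not $s$. At this information set $X_v$ she chooses a bit $x_v$. After test $(j,b)$ and main, Player 2 is told $j$ but not $b$. At this information set $Y_j$ he chooses $y_j\in\{1,2,3\}$. In all other cases there is no third move.

The payoffs $(u_1,u_2)$ are given below, where $x\models\ell$ means that $x$ satisfies $\ell$.

| | main | claim $s$ | check $(s,v)$ |
|---|---|---|---|
| **pass** | $(0,\ 1)$ | $(0,\ 0)$ | $(-1,\ \mathbb 1\{x_v\ne h_s[v]\})$ |
| **guess $t$** | $(0,\ -1)$ | $(0,\ -\mathbb 1\{t\ne s\})$ | $(-1,\ -\mathbb 1\{t\ne s\})$ |
| **test $(j,b)$** | $(\mathbb 1\{y_j=b\},\ -1)$ | $(-\mathbb 1\{h_s\models\ell_{j,b}\},\ -1)$ | $(-1,\ -1)$ |

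The game has perfect recall and polynomial size. A plan that passes specifies a whole assignment $x$, and a plan that plays main specifies a whole vector $y$. Social welfare is 1 at (pass, main) and at most 0 at every other leaf. No $X_v$ is connected to any $Y_j$, so correlation plans do not record the joint distribution of $x_v$ and $y_j$.

Each kind of action has one role.

**Checks make claims truthful.** When pass and claim $s$ are recommended, the assignment $x$ must agree with $h_s$. Otherwise Player 2 gains by checking.

**Tests enforce the formula.** Suppose Player 1 peeks and learns that $x$ falsifies $\ell_{j,b}$. Since claims are truthful, test $(j,b)$ cannot lose. It wins if Player 2 plays main and selects that literal. So at (pass, main), every selected literal must be true.

**Decoys and guesses deter all other deviations.** After any other peek, pairwise independence leaves a constant probability that the test meets a decoy that penalizes it. Recommending guess $s$ half of the time together with claim $s$ keeps Player 2 from switching to main or to another decoy.

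### 4.2 Analysis

The next two lemmas make this reasoning precise. They are proved in Appendix B.

**Lemma 1.** *If $F$ is satisfiable, then $\Gamma_F$ has an LCE with social welfare $1/9$.*

**Lemma 2.** *If every assignment falsifies at least a fraction $\gamma>0$ of the clauses, then every $\varepsilon$-$\Phi^+$-equilibrium of $\Gamma_F$ has social welfare at most $6\varepsilon/\gamma$.*

Håstad [9] proved that, for every $\delta>0$, it is NP-hard to distinguish satisfiable formulas with three literals per clause from those in which no assignment satisfies more than a fraction $7/8+\delta$ of the clauses. Taking $\delta=1/40$ gives $\gamma=1/10$, and Theorem 3 follows.

### 4.3 Misreporting Instead of Peeking

In a *communication deviation* [13], the player makes exactly one query each time she acts. She may name any information set whose parent is the sequence last recommended to her, whether or not she is there. These deviations are linear. A distribution over plans that is robust to them is a *private communication equilibrium* [13].

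If the mediator may adapt its recommendations to both players' reports, an optimal communication equilibrium can be found in polynomial time [14]. Requiring it to fix the plans in advance changes this.

**Theorem 4.** *In two-player chance-free games with at most four moves on every path and payoffs in $\{-31,-1,0,1\}$, it is NP-hard to distinguish the following cases.*

- *Yes: some exact LCE has social welfare $1/9$.*
- *No: for every $\varepsilon\ge0$, every distribution under which no communication deviation gains more than $\varepsilon$ has social welfare at most $60\varepsilon$.*

## 5 Games with Observed Actions

In $\Gamma_F$, the last player to move sees only part of the history. For exact equilibria, even this is unnecessary. Call a game *simple* if it has no chance moves and consists of one simultaneous move, which is revealed to both players, followed by at most one binary move.

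**Theorem 5.** *Let $\Phi$ be any set of deviations containing the trigger and one-peek deviations. Consider simple two-player games with payoffs in $\{-1,0,1\}$.*

1. *Given a game and a linear objective, it is NP-hard to decide whether some exact $\Phi$-equilibrium has positive objective value.*
2. *There is an infinite family of games for which every linear system that projects onto the set of $\Phi$-equilibrium outcomes has $2^{\Omega(\sqrt N/\log N)}$ inequalities, where $N$ is the number of nodes.*

The second part needs no complexity assumption and allows any auxiliary variables. In particular, adding coordinates to correlation plans cannot produce a polynomial-size linear description of the LCE outcomes.

Like the clique reductions of Gilboa and Zemel [6] for Nash equilibrium, the construction starts from a graph $G=(V,E)$. Player 1 chooses a row in $\{0\}\cup V$. Player 2 chooses a column in $\{0\}\cup V\cup\{k':k\in V\}$. At cell $(0,k)$, Player 1 then chooses a bit $x_k$. At cell $(k,0)$, Player 2 then chooses a bit $y_k$. The payoffs of this game $\Gamma_G$ are:

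| | column $0$ | column $k$ | column $k'$ |
|---|---|---|---|
| **row $0$** | $(0,\ 0)$ | $(0,\ x_k)$ | $(0,\ -1)$ |
| **row $j$** | $(y_j,\ 0)$ | $(-\mathbb 1\{j=k\},\ -\mathbb 1\{j=k\})$ | $(\mathbb 1\{jk\in E\},\ \mathbb 1\{j=k\})$ |

In Appendix C we show that, subject to a few linear equations on the outcome, peeking forces $y$ to indicate an independent set whenever cell $(0,0)$ is recommended.

## 6 Conclusions

We showed that the linear program for triangle-free games extends to every deviation that correlation plans can evaluate, and that adding one-peek deviations makes optimization NP-hard. Consequently, optimal LCE is hard to approximate already in two-player chance-free games, the base case of the positive results for EFCE.

Two questions remain. We do not know whether optimal LCE is hard in two-player games of perfect information. We also do not know whether the constant gap of Theorem 3 holds for simple games, where our proof covers only exact equilibria and general linear objectives.

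## Broader Impact

This work is theoretical. It shows that the tractability of choosing a good equilibrium can depend on keeping recommendations secret until they are needed. This is worth considering when a mediator stores recommendations where participants can access them early.

## A Relevant Deviations

We write the arguments for Player 1. Those for Player 2 are symmetric.

### A.1 Proof of Theorem 1

Let $\phi$ be relevant. A sequence with no child information set equals $\sigma_1(z)$ for some leaf $z$, so its coordinate in $\phi(\pi)$ is linear in $\pi$. If $\sigma$ has a child $I$, then $\phi(\pi)[\sigma]=\sum_a\phi(\pi)[(I,a)]$. By induction from the bottom of the tree, $\phi$ is linear. Its gain is
$$\sum_z p(z)\,u_1(z)\Big(\sum_{\sigma\bowtie\sigma_2(z)}\alpha_z[\sigma]\,\xi[\sigma,\sigma_2(z)]-\xi[\sigma_1(z),\sigma_2(z)]\Big),\tag{2}$$
which depends on $\mu$ only through $\xi$.

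For the converse, fix a leaf $z$ and put $g(\pi_1)=\phi(\pi_1)[\sigma_1(z)]$. Take $u_1$ to be the indicator of $z$. Since $p(z)>0$, the quantity
$$r(\mu)=\mathbb E_\mu\big[g(\pi_1)\,\pi_2[\sigma_2(z)]\big]$$
is determined by $\xi$.

Extend $r$ and the map $f:\mu\mapsto\xi$ linearly to $\mathbb R^{\Pi_1\times\Pi_2}$. Suppose $f(\nu)=0$. The coordinate $(\varnothing,\varnothing)$ shows that the entries of $\nu$ sum to zero. Adding a small multiple of $\nu$ to the uniform distribution therefore gives a distribution with the same correlation plan, so $r(\nu)=0$. Hence $r$ is a linear combination of the coordinates of $f$. That is, there are coefficients $\beta_{\sigma\tau}$ with
$$g(\pi_1)\,\pi_2[\sigma_2(z)]=\sum_{\sigma\bowtie\tau}\beta_{\sigma\tau}\,\pi_1[\sigma]\,\pi_2[\tau]\qquad\text{for all }\pi_1,\pi_2.\tag{3}$$

If $\sigma_2(z)=\varnothing$, every $\sigma$ is relevant to it, and fixing any $\pi_2$ in (3) gives $\alpha_z$.

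Otherwise let $\sigma_2(z)=(J,b)$. Choose $\pi_2$ with $\pi_2[(J,b)]=1$. Choose $\pi_2'$ that takes another action at $J$ and agrees with $\pi_2$ outside $J$ and its descendants. Subtracting the two instances of (3) gives
$$g(\pi_1)=\sum_{\sigma\bowtie\tau}\beta_{\sigma\tau}\,(\pi_2-\pi_2')[\tau]\ \pi_1[\sigma].$$
In each nonzero term, the information set $J'$ of $\tau$ is $J$ or a descendant of $J$. By perfect recall, every path that meets $J'$ also meets $J$. So $\sigma\bowtie\tau$ implies $\sigma\bowtie(J,b)$, and this expression for $g$ has the required support. ∎

### A.2 Proof of Theorem 2

We use the following result [2, Theorem 3.1]. There is a polytope $\mathcal M$ of matrices, described by an explicit polynomial-size linear system with auxiliary variables, such that the maps $q\mapsto Aq$ with $A\in\mathcal M$ are exactly the linear maps from $Q_1$ to itself.

Let $H$ be the matrix of the homogeneous constraints $q[\sigma(I)]-\sum_a q[(I,a)]=0$. Since $Q_1$ contains a strictly positive point, its linear span is $\ker H$. Two linear functionals therefore agree on $\Pi_1$ exactly when their difference lies in the row space of $H$.

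Let $A_\sigma$ denote row $\sigma$ of $A$. The relevant deviations are then exactly those represented by solutions of
$$A\in\mathcal M,\qquad A_{\sigma_1(z)}-\alpha_z=H^\top\lambda_z,\qquad \alpha_z[\sigma]=0\ \text{ unless }\sigma\bowtie\sigma_2(z),$$
where $z$ ranges over the leaves. Write this feasible, polynomial-size system as $Dw\le e$, with $w$ collecting all variables.

By (2), the gain of $w$ at $\xi\in\Xi$ is $\langle c(\xi),w\rangle-U(\xi)$, where $c$ and $U$ are linear. By linear programming duality, no relevant deviation of Player 1 has positive gain if and only if there is $\eta\ge0$ with
$$D^\top\eta=c(\xi),\qquad \langle e,\eta\rangle\le U(\xi).$$
These constraints are linear in $(\xi,\eta)$. Imposing them for both players, together with $\xi\in\mathcal V=\Xi$, gives a linear program of polynomial size.

Every vertex of $\mathcal V=\Xi$ is the correlation plan of a pair of plans, which can be read from the entries $\xi[\cdot,\varnothing]$ and $\xi[\varnothing,\cdot]$. A polynomial-time Carathéodory decomposition [10] of an optimal $\xi$ therefore yields an explicit equilibrium. ∎

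### A.3 Proof of Corollary 1

If all sequence pairs are relevant, then $\Phi_{\rm rel}=\Phi_{\rm lin}$, and Theorem 2 applies.

Now take a chance-free game with at most two moves on every path, and say that Player 1 moves first. Wherever she moves twice in a row, merge the two moves. This changes $Q_1$, which is a simplex, by a linear isomorphism. It therefore preserves linear deviations and outcomes. Afterwards her only information set is the root, which is connected to every information set of Player 2. The first statement now applies. ∎

## B Hardness with One Extra Recommendation

Probabilities in this appendix refer to the recommended plans.

### B.1 Proof of Lemma 1

Let $x^*$ satisfy $F$, and let $y_j^*$ select a literal of $C_j$ that $x^*$ satisfies. Draw $s\in S$ uniformly, and independently select a row of the following table.

| Probability | Plan of Player 1 | Plan of Player 2 | Welfare |
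|---|---|---|---|
| $1/9$ | pass, with $x=x^*$ | main, with $y=y^*$ | 1 |
| $4/9$ | pass, with $x=h_s$ | claim $s$ | 0 |
| $4/9$ | guess $s$ | claim $s$ | 0 |

The social welfare is $1/9$. We check the incentives of each player.

**Player 2.** We show that no deviation at all has positive gain. When told main, he receives 1, the largest payoff in the game. When told claim $s$, he faces (pass, $h_s$) and guess $s$ with equal probability, and obeying gives 0. His alternatives give the following expected payoffs.

- Main gives $\frac12(1-1)=0$.
- Check $(s,v)$ gives $\frac12(0+0)=0$.
- Claim $s'$ or check $(s',v)$, with $s'\ne s$, gives at most $\frac12(1-1)=0$.

**Player 1.** Checks are never recommended, so passing and guessing both pay her 0. The gain of a linear deviation $\phi$ is therefore the sum, over all tests, of the payoff collected through that test. We show that each term is nonpositive.

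Fix a test $(j,b)$, and let $\ell_{j,b}$ be the literal "$x_v=a$". Let $P(x)$ be the probability that $\phi$ plays this test when the recommended plan is (pass, $x$). The sequence-form vector of that plan is affine in $x$. So $P$ is an affine function that is nonnegative on $\{0,1\}^n$, and hence on $[0,1]^n$.

In the third row of the table, the test pays at most 0. Its total contribution is thus at most
$$\tfrac19\,P(x^*)\,\mathbb 1\{y_j^*=b\}\ -\ \tfrac49\,\mathbb E_s\big[P(h_s)\,\mathbb 1\{h_s[v]=a\}\big].\tag{4}$$
If $y_j^*\ne b$, this is nonpositive. Suppose $y^*_j=b$, so that $x_v^*=a$.

Let $x^\circ$ have coordinate $v$ equal to $a$ and all other coordinates equal to $1/2$. By pairwise independence, $\mathbb E[h_s\mid h_s[v]=a]=x^\circ$. Since $P$ is affine, the expectation in (4) equals $P(x^\circ)/2$.

Let $\bar x$ be obtained from $x^*$ by flipping every coordinate except $v$. Then $x^\circ=(x^*+\bar x)/2$, and so
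$$P(x^\circ)=\tfrac12\big(P(x^*)+P(\bar x)\big)\ge\tfrac12P(x^*).$$
Hence (4) is at most $\frac19P(x^*)-\frac49\cdot\frac14P(x^*)=0$. ∎

### B.2 Proof of Lemma 2

Let $\mu$ be an $\varepsilon$-$\Phi^+$-equilibrium. Let $M$ be the event that pass and main are recommended. Let $W_v$ be the event that pass and some claim $s$ are recommended, with $x_v\ne h_s[v]$.

**Step 1: claims are nearly truthful.** Let $\psi_v$ be the deviation of Player 2 that replaces claim $s$ by check $(s,v)$, for every $s$, and obeys otherwise. It replaces the coordinates at his first information set by linear combinations of those coordinates, and leaves all others unchanged. That information set meets every root-to-leaf path, so $\psi_v$ is relevant.

Against guesses and tests, claim $s$ and check $(s,v)$ pay him the same. Against pass, the check pays $\mathbb 1\{x_v\ne h_s[v]\}$ more. The gain of $\psi_v$ is therefore $\Pr[W_v]$, and
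$$\Pr[W_v]\le\varepsilon.\tag{5}$$

**Step 2: selected literals are nearly always true.** Fix $(j,b)$, and let $v$ be the variable of $\ell_{j,b}$. Consider the following one-peek deviation of Player 1. When told to pass, she reads $x_v$. If it falsifies $\ell_{j,b}$, she plays test $(j,b)$. Otherwise she passes and sets all her bits to 0.

Her payoff does not depend on her own bits, and against a check it is $-1$ whatever she does. So the gain is
$$\Pr[M,\ x\not\models\ell_{j,b},\ y_j=b]\ -\ \sum_s\Pr[\text{pass},\ \text{claim } s,\ x\not\models\ell_{j,b},\ h_s\models\ell_{j,b}].\tag{6}$$
The sum is at most $\Pr[W_v]$. Since the gain is at most $\varepsilon$, (5) gives
$$\Pr[M,\ x\not\models\ell_{j,b},\ y_j=b]\le2\varepsilon.$$

**Step 3: averaging.** If $x$ falsifies $C_j$, then it falsifies the literal that $y_j$ selects. Summing over $b$ gives $\Pr[M,\ x\not\models C_j]\le6\varepsilon$. Averaging over $j$ gives $\gamma\Pr[M]\le6\varepsilon$. The social welfare is at most $\Pr[M]$, which proves the lemma. ∎

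### B.3 Proof of Theorem 4

We modify $\Gamma_F$ by postponing the tests. At her first move, Player 1 may only pass or guess. After pass followed by main or by a claim, she moves at a single new information set $T$. There she chooses *accept* or a test. Accepting gives the old payoffs of the pass row. A test gives the old continuation and payoffs of its row, except that Player 2 receives $-31$ in place of $-1$. Everything else is unchanged. The information sets $T,X_1,\dots,X_n$ all have parent sequence pass.

If $F$ is satisfiable, use the distribution of Lemma 1, with accept recommended at $T$ in every plan that passes. No test is recommended, so Player 2's analysis is unchanged. For Player 1, let $P(x)$ be the coordinate of the sequence $(T,\text{test }(j,b))$ in the deviated strategy. It is again affine and nonnegative, and the bound (4) applies as before.

Now suppose that every assignment falsifies at least a tenth of the clauses, and that no communication deviation gains more than $\varepsilon$. Let $\theta$ be the probability that a test is played when both players obey. Define $M$ and $W_v$ as before, in terms of the players' first actions.

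The deviation $\psi_v$ is a communication deviation with truthful reports. Its gain is at least $\Pr[W_v]$, since avoiding a recommended test only adds to it. So (5) still holds.

Let Player 1 obey everywhere except at $T$. There she reports $X_v$, plays test $(j,b)$ if the answer falsifies $\ell_{j,b}$, and accepts otherwise. Her gain is (6) minus her expected payoff from the recommended tests, and that payoff is at most $\theta$. Hence
$$\Pr[M,\ x\not\models\ell_{j,b},\ y_j=b]\le2\varepsilon+\theta.$$
Step 3 now gives $\Pr[M]\le60\varepsilon+30\theta$.

Welfare is 1 at (pass, main, accept), at most $-30$ after a test, and at most 0 elsewhere. Its expectation is therefore at most $\Pr[M]-30\theta\le60\varepsilon$. Håstad's theorem completes the proof. ∎

## C Games with Observed Actions

We write $\Pr[r,c;\,\cdot\,]$ for the probability that row $r$ and column $c$ are recommended and that the stated condition holds. Define the following linear functions of the outcome:
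$$m=\Pr[0,0],\qquad a_k=\Pr[k,0;\ y_k=1],\qquad b_k=\Pr[k,k'].$$
Call a leaf *good* if it is $(0,0)$, or $(0,k)$ with $x_k=1$, or $(k,0)$ with $y_k=1$, or $(k,k')$, for some $k\in V$. Let $B$ be the total probability of the other leaves, and put $\delta_k=a_k-b_k+2B$.

**Lemma 3.** *For every independent set $K$ of $G$, the game $\Gamma_G$ has an NFCE with $m>0$, $B=0$, and $a_k=b_k=m\,\mathbb 1\{k\in K\}$ for all $k$.*

*Proof.* Choose uniformly among the cell $(0,0)$ and the cells $(0,k)$, $(k,0)$, $(k,k')$ for $k\in K$. Whenever row 0 is recommended, let $x$ be the indicator vector of $K$. Whenever column 0 is recommended, let $y$ be the same vector. The outcome is as claimed.

A player's own bits never affect her payoff, so it suffices to compare first moves. For each recommendation, we sum payoffs over the equally likely plans of the opponent.

- Told row 0, Player 1 faces the columns $\{0\}\cup K$. Obeying gives 0. Row $j$ gives $y_j-\mathbb 1\{j\in K\}=0$.
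- Told row $k\in K$, she faces columns 0 and $k'$. Obeying gives 1, and row 0 gives 0. Row $j$ gives $\mathbb 1\{j\in K\}+\mathbb 1\{jk\in E\}$, which is at most 1 because $K$ is independent.
- Told column 0, Player 2 faces the rows $\{0\}\cup K$. Obeying gives 0. Column $k$ gives $x_k-\mathbb 1\{k\in K\}=0$. Column $k'$ gives $-1+\mathbb 1\{k\in K\}\le0$.
- Told any other column, he receives 1, the largest payoff in the game. ∎

**Lemma 4.** *Suppose that no trigger or one-peek deviation has positive gain. Then $a_k\le\Pr[0,0;\ y_k=1]$ for every $k\in V$. Moreover, for every ordered pair $(k,l)$ of adjacent vertices,*
$$\Pr[0,0;\ y_k=y_l=1]\le\delta_k.$$

*Proof.* Player 1's payoff in row 0 and Player 2's payoff in column 0 are identically zero. In each one-peek deviation below, a player who does not switch keeps action 0 and uses arbitrary fixed bits.

For the first claim, let Player 2 switch from column 0 to column $k'$ when $y_k=1$. His gain is $a_k-\Pr[0,0;\ y_k=1]$.

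For the second claim, we use three deviations.

(i) Player 1 switches from row 0 to row $k$ when $x_k=0$. She can lose only against column $k$, and in that case obeying would have reached a leaf that is not good. Hence
$$\Pr[0,0;\ x_k=0,\ y_k=1]\le B.$$

(ii) Player 2 switches from column 0 to column $k$ when $y_l=1$. He gains $x_k$ against row 0, loses 1 against row $k$, and is unaffected otherwise. Hence
$$\Pr[0,0;\ x_k=1,\ y_l=1]\le\Pr[k,0;\ y_l=1].$$

(iii) Player 1 always switches from row $k$ to row $l$. She gains $y_l-y_k$ against column 0 and gains 1 against column $k'$. Against any other column she loses at most 1, and obeying would have reached a leaf that is not good. Hence
$$\Pr[k,0;\ y_l=1]\le a_k-b_k+B.$$

Split the event in the claim according to the value of $x_k$, and add the three inequalities. ∎

**Proof of Theorem 5, part 1.** We reduce from deciding whether the independence number $\alpha(G)$ is at least $\kappa$. Use the objective
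$$\sum_k a_k-\sum_k\deg(k)\,\delta_k-(\kappa-1)\,m.$$

If $G$ has an independent set of size $\kappa$, the distribution of Lemma 3 has objective value $m>0$. Being an NFCE, it is a $\Phi$-equilibrium for every $\Phi$.

Conversely, take any $\Phi$-equilibrium. When cell $(0,0)$ is recommended, let $Y=\{k:y_k=1\}$. Deleting one endpoint of each edge inside $Y$ leaves an independent set. So $|Y|$ is at most $\alpha(G)$ plus the number of ordered adjacent pairs in $Y$. Taking expectations over the event that $(0,0)$ is recommended and applying Lemma 4, we get
$$\sum_k a_k\le\alpha(G)\,m+\sum_k\deg(k)\,\delta_k.$$
If $\alpha(G)<\kappa$, the objective value is therefore at most 0. ∎

**Proof of Theorem 5, part 2.** Let $\operatorname{STAB}(G)$ be the convex hull of the indicator vectors of independent sets of $G$. Göös, Jain, and Watson [7] exhibit $n$-vertex graphs for which every linear system projecting onto $\operatorname{STAB}(G)$ has $2^{\Omega(n/\log n)}$ inequalities. Take such a graph. The game $\Gamma_G$ has $N=\Theta(n^2)$ nodes.

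Suppose that a system with $r$ inequalities projects onto the set of $\Phi$-equilibrium outcomes. Add the equations $B=0$ and $a_k=b_k$ for all $k$. Call the resulting set of outcomes $O$. It is bounded, and it is nonempty by Lemma 3.

Consider an equilibrium whose outcome lies in $O$ and has $m>0$. All $\delta_k$ vanish. By Lemma 4, the set $Y$ is independent almost surely given cell $(0,0)$, and the vector $a/m$ is coordinatewise at most the conditional expectation of the indicator of $Y$. A nonnegative vector below a point of $\operatorname{STAB}(G)$ also lies in $\operatorname{STAB}(G)$. Hence $a/m\in\operatorname{STAB}(G)$.

Now homogenize the system for $O$: introduce a variable $t\ge0$ and multiply every constant term by $t$. Add the equation $m=1$. A solution with $t=0$ would give a nonzero recession direction of the bounded set $O$, so every solution has $t>0$. The projection of the new system onto the vector $a$ is therefore the set of ratios $a/m$ over points of $O$ with $m>0$.

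This projection is convex and is contained in $\operatorname{STAB}(G)$. By Lemma 3, it contains the indicator of every independent set. So it equals $\operatorname{STAB}(G)$, and
$$r+1\ \ge\ 2^{\Omega(n/\log n)}=2^{\Omega(\sqrt N/\log N)}.\qquad∎$$
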